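\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}

\title{\bf Asking for Help Without Knowing What You Will Learn:\\
Exact Competitive Ratios for Bayesian Self-Escalation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian self-escalation, a junior language model tracks the probability that
its answer will be correct and may hand the task to a senior model in
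mid-generation. The optimal policy needs this competence posterior and also the
law of its future evolution. We ask how much is lost when only the posterior is
available, and we answer exactly. The \emph{waste} of a policy is its expected
cost above that of an agent who knows the outcome in advance. Let $c$ be the
expected cost of escalating, $L\ge c$ the cost of an error, and $D>0$ the saving
when the junior succeeds alone. We give a deterministic rule that reads only the
posterior and, for every signal process and horizon, wastes at most
$1+\min\{c/D,\sqrt{L/D}\}$ times as much as the optimal policy for that process.
We also give a randomised rule with a smaller explicit ratio. Both ratios are the
best possible uniformly in the horizon, at every value of the costs. The constants
$2$ and $e/(e-1)$ of super-martingale stopping appear in the limit of negligible
junior compute. Our rules keep one running statistic, whereas the best fixed
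threshold schedule over $T$ steps has ratio $\Theta(\sqrt{\log T})$. With an
estimated posterior and $L>c$, the randomised guarantee persists up to an additive
term of the order of the cube root of the time-averaged excess Brier score, plus
the error of the final decision. The exponent $1/3$ is optimal.
\end{abstract}

\section{Introduction}

A small model that is partway through a hard task can keep working or call a
larger one. Shaikh~\cite{shaikh} formulates this choice as an optimal-stopping
problem over a \emph{competence posterior}, the conditional probability that the
small model's finished answer would be correct. He shows that a threshold schedule
is optimal when the signals are conditionally i.i.d., and he argues that
calibrating the posterior matters more than refining the decision rule.

Computing the schedule, however, takes more than a posterior. An agent with a
$30\%$ chance of success should continue if the next few tokens will settle the
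matter, and should escalate at once if they will not. A perfectly calibrated
$30\%$ does not say which situation the agent is in. The i.i.d.\ assumption
supplies this information, but \cite{shaikh} notes that real token streams
violate it. Without it, the optimal action can depend on the entire history.

This suggests a question: \textbf{how well can an agent escalate if it knows its
current chance of success but nothing about what it is going to learn?} We
determine the best possible guarantee and give rules that attain it. For the costs
used in \cite{shaikh}, one rule wastes at most $1.82$ times the optimum on every
signal process, without a transition model or a tuned parameter.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Two policies.} We give a randomised and a deterministic rule that
use only the posterior and the costs (Section~\ref{sec:policy}). We bound their
waste against the optimal policy for arbitrary dependent, non-stationary signals
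(Theorems~\ref{thm:rand} and~\ref{thm:det}).
\item \textbf{Exact optimality.} We prove matching lower bounds at every value of
the costs (Theorem~\ref{thm:lower}).
\item \textbf{Limits of thresholds.} A fixed schedule loses a factor of order
$\sqrt{\log T}$ at best. A constant threshold can lose a factor of order
$\sqrt T$ even when tuned to the signal process
(Proposition~\ref{prop:thresholds}).
\item \textbf{Miscalibration over a whole generation.} We extend the randomised
guarantee to estimated posteriors, with error terms that do not grow with the
number of steps (Section~\ref{sec:calib}).
\end{enumerate}

\section{Related Work}

\paragraph{Stopping in mid-generation.}
We take the model and the myopic threshold from \cite{shaikh}. The optimality
theorem there assumes a known i.i.d.\ signal law, and the regret bounds concern a
decision at one fixed step. Davidov et al.~\cite{davidov} abstain when a value
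function falls below a fallback reward. They prove dominance over several
baselines, and optimality for a reward-optimal base model, under an objective with
no per-token charge. Our benchmark is the optimal stopping policy when tokens are
costly, for whichever signal process is in force.

\paragraph{Ski rental and super-martingale stopping.}
The rent-or-buy problem has optimal deterministic ratio $2$ and randomised ratio
$e/(e-1)$ \cite{karlin88,karlin94}. Variants allow a varying rent
\cite{bienkowski} or a falling purchase price \cite{chawla}. The closest work is
that of Ma and Tzamos~\cite{ma}. They obtain the same two constants when the
purchase price is a non-negative super-martingale of unknown law and the benchmark
knows that law. We borrow their form of benchmark. From this literature we also
borrow the break-even rule and the device of stopping when an accumulated
rent-to-price ratio crosses a random level.

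Self-escalation differs because work on a successful answer is useful unless it is
abandoned. The price of stopping is therefore a \emph{sub}-martingale
(Lemma~\ref{lem:waste}), and our lower bounds show that $2$ and $e/(e-1)$ are
unattainable. The new work lies in finding the correct constants and in proving
that no belief martingale is worse than one that stays frozen and then reveals the
outcome, or never does.

\paragraph{Sequential testing and martingale inequalities.}
Optimal stopping of a posterior with known dynamics goes back to Wald and
Wolfowitz~\cite{ww}; Campbell and Engelund~\cite{campbell} treat a
time-inhomogeneous class. Our randomised bound uses a concave majorant, in the
manner of Burkholder~\cite{burkholder}. Lemma~\ref{lem:avg} adapts the argument
that the time average of a martingale increases in convex order \cite{hpry}, a
phenomenon identified for geometric Brownian motion by Carr, Ewald and
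Xiao~\cite{cex}.

\section{Problem Formulation}\label{sec:model}

Let $Y\in\{0,1\}$ indicate whether the junior's completed answer would be correct.
Let $\F_0\subseteq\dots\subseteq\F_T$ be the information available after
$0,\dots,T$ steps. A \emph{signal model} is any joint law of $Y$ and this
information. The competence posterior and the odds of failure are
\[
B_t=\Prob(Y=1\mid\F_t),\qquad O_t=\frac{1-B_t}{B_t}\in[0,\infty].
\]
The process $(B_t)$ is a martingale. Every $[0,1]$-valued martingale arises in
this way, as one sees by drawing $Y$ with success probability $B_T$.

\paragraph{Costs and actions.}
At each $t\in\{0,\dots,T-1\}$ the agent escalates or pays $\kappa$ for another
step. At $T$ it escalates or answers. A wrong answer costs $L$. As in
\cite{shaikh}, the senior costs $\gamma$ and succeeds independently with
probability $q$. Write
\[
c=\gamma+(1-q)L,\qquad K=\kappa T,\qquad D=c-K,\qquad p_t=D+\kappa t .
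\]
We call $p_t$ the \emph{price}. It rises from $p_0=D$ to $p_T=c$.

\begin{assumption}[Costs]\label{ass:costs}
$0<K<c\le L$.
\end{assumption}

Thus a junior success is cheaper than escalation, and escalation is no worse than
an error. The case $L=c$ describes a system in which a free final check catches
wrong answers and forwards them to the senior.

A policy $\nu$ that stops at time $\tau\le T$ has cost
\[
\mathcal C(\nu)=\E\big[\kappa\tau+c\,\indic\{\text{escalate}\}
+L(1-Y)\indic\{\text{answer}\}\big].
\]
Even an agent who knew $Y$ would pay $\mathcal C_0=\E[KY+c(1-Y)]$. The
\emph{waste} of $\nu$ is $W(\nu)=\mathcal C(\nu)-\mathcal C_0$.

\begin{lemma}[Waste decomposition]\label{lem:waste}
For every policy,
\begin{align}
W(\nu)&=\E\big[\kappa\tau(1-Y)+p_\tau Y\,\indic\{\text{escalate}\}
+(L-c)(1-Y)\indic\{\text{answer}\}\big]\label{eq:wasteY}\\
&=\E\Big[\kappa\sum_{t<\tau}(1-B_t)+p_\tau B_\tau\indic\{\text{escalate}\}
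+(L-c)(1-B_T)\indic\{\text{answer}\}\Big].\label{eq:wasteB}
\end{align}
\end{lemma}
\begin{proof}
Subtract $KY+c(1-Y)$ from the realised cost for each outcome and final action to
get \eqref{eq:wasteY}. Then write $\tau=\sum_{t<T}\indic\{\tau>t\}$ and condition
each term on the information available when it is incurred.
\end{proof}

We call the first term the \emph{rent}.

\paragraph{Posterior-only rules.}
Let $W^\star$ be the least waste of any policy that knows the signal model and
observes all of $\F_t$. Randomisation does not lower $W^\star$, so we take
competing policies to be deterministic. A rule is \emph{posterior-only} if its
action at $t$ depends only on $B_0,\dots,B_t$, the costs, $T$, and an independent
random seed. It is \emph{$R$-competitive} if its waste is at most $RW^\star$ in
every signal model. Since $\mathcal C_0\ge0$, such a rule is also within a factor
$R$ in total cost. The guarantee on waste is stronger, because $W^\star$ can be
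tiny when the signals are informative.

\section{The Escalation Policy}\label{sec:policy}

Both of our rules take the optimal action if they reach the horizon: they escalate
iff $L(1-B_T)>c$. This contributes $\min\{cB_T,(L-c)(1-B_T)\}$ to
\eqref{eq:wasteB}.

\subsection{The patient myopic rule}

Define
\begin{equation}\label{eq:alpha}
\xi(b)=\frac{\min\{c,L(1-b)\}}{D},\quad
h(b,\xi)=\frac{\xi-1}{b\,\xi^{1/b}},\quad
\alpha=\max_{0<b<1-D/L}h\big(b,\xi(b)\big),\quad
\rho=\frac1{1-\alpha}.
\end{equation}
The maximum exists because $h(b,\xi(b))$ is continuous and positive and tends to
$0$ at both ends of the interval. Bernoulli's inequality gives $\alpha<1$.

The myopic rule of \cite{shaikh} escalates as soon as $L(1-B_t)>p_t$. Our rule
uses this condition only to advance a counter. Put $z_0=\alpha$ and
\begin{equation}\label{eq:update}
z_{t+1}=\min\big\{1,\;z_t\,(\bar y_t/p_t)^{O_t}\big\},\qquad
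\bar y_t=\operatorname{median}\{p_t,\;L(1-B_t),\;p_{t+1}\},
\end{equation}
with $z_{t+1}=1$ if $B_t=0$. The \textbf{patient myopic rule} draws $U$ uniformly
from $(\alpha,1)$ and escalates at the first $t<T$ with $z_{t+1}\ge U$.

\begin{lemma}[The constant $\alpha$]\label{lem:alpha}
(a) If $0<b<1$ and $1\le\xi\le\xi(b)$, then $h(b,\xi)\le\alpha$.

(b) With $k=c/D$, we have $1/e<\alpha\le(k-1)/(e\log k)$. The upper bound is an
equality if $\log k\le1-c/L$.
\end{lemma}
\begin{proof}
(a) The case $\xi=1$ is trivial. Otherwise $b<1-D/L$ and $w=\xi^{1/b}>1$. The
difference $w^\beta-\xi(\beta)$ is non-positive at $\beta=b$ and positive at
$\beta=1-D/L$, so it vanishes at some $\beta\in[b,1-D/L)$. Since
$h(\beta,w^\beta)=(w^\beta-1)/(\beta w)$ increases in $\beta$, we get
$h(b,\xi)\le h(\beta,\xi(\beta))\le\alpha$.

(b) For fixed $\xi>1$, the maximum of $h(b,\xi)$ over $b>0$ is attained at
$b=\log\xi$ and equals $(\xi-1)/(e\log\xi)$. This exceeds $1/e$ and increases in
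$\xi$. The upper bound follows from $\xi(b)\le k$. The lower bound follows because
$b=\log\xi(b)$ has a root in $(0,1-D/L)$. If $\log k\le1-c/L$, then $b=\log k$ is
such a root.
\end{proof}

\subsection{The deadline rule}

Define
\[
r=\min\big\{c/D,\sqrt{L/D}\big\}>1,\qquad s^\star=(r-1)D\le K,\qquad
A(s)=\int_0^sO_{\lfloor v/\kappa\rfloor}\,dv .
\]
Here $s$ measures compute spent, and $A(\kappa t)=\kappa\sum_{j<t}O_j$. The
\textbf{deadline rule} escalates at the first $t<T$ with
$A(\min\{\kappa(t+1),s^\star\})\ge D$. In words, it escalates when the accumulated
odds of failure are about to reach $D$. Once the price passes the geometric mean
$\sqrt{LD}$, it finishes the generation whatever it observes.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{A potential function}

For $p\in[D,c]$ and odds $u\ge0$, let $y=y(u)=Lu/(1+u)$ and $x=\min\{c,y\}$. Define
\begin{align*}
N(p,u)&=(c-p)u+\min\{c,(L-c)u\}=p+(1+u)(x-p),\\
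G(p,u)&=\begin{cases}N(p,u),&y\le p,\\ p\,(x/p)^{1+u},&y\ge p.\end{cases}
\end{align*}
For $z\in[\alpha,1]$ put $\psi(p,z,u)=N(p,u)-zG(p,u)$ and
\[
\Psi(p,z,o)=\max_{0\le u\le o}\psi(p,z,u),\qquad
\Phi(p,z,b)=b\,\Psi\Big(p,z,\frac{1-b}{b}\Big),\qquad\Phi(p,z,0)=0 .
\]
To see where these come from, suppose that the odds stay frozen at $u$ and that
steps are infinitesimal. Per unit of belief, $N$ is the waste of running to the
horizon, and $\rho\psi$ is the remaining waste of the patient myopic rule if its
counter stays below $1$. The maximum over $u\le o$ allows the belief to jump
upward, balanced by a chance of falling to zero. The next two lemmas show that no
other movement of the belief needs to be allowed for.

Write $u_p=p/(L-p)$, so that $y(u)>p$ iff $u>u_p$; here $u_c=\infty$ if $L=c$. For
$u\le u_p$ we have $G=N=(L-p)u$. Also $\partial_pN=-u$ everywhere, and
$\partial_pG=-uG/p$ for $u\ge u_p$. The two branches of $G$ therefore have the
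same $p$-derivative where they meet, so $\psi$ is continuously differentiable in
$p$.

\begin{lemma}[Ratio of slopes]\label{lem:slope}
Fix $p<c$ and let $J=\partial_uG/\partial_uN$, using right derivatives. Then $J$
is non-decreasing on $[0,\infty)$, and $G/c\le J\le G/p$ on $[u_p,\infty)$.
\end{lemma}
\begin{proof}
On $[0,u_p)$ we have $J=1$. On $[u_p,u_c)$ we have
$\partial_uN=L-p=(y-p)+y/u$ and $g:=\partial_u\log G=\log(y/p)+1/u$. Hence
\[
\frac JG=\frac{\log(y/p)+1/u}{(y-p)+y/u}\ \text{ on }[u_p,u_c),\qquad
\frac JG=\frac{\log(c/p)}{c-p}\ \text{ on }[u_c,\infty).
\]
In particular $J(u_p)=1$. The bounds on $J$ follow from
$(v-p)/v\le\log(v/p)\le(v-p)/p$ for $v\in[p,c]$.

On $[u_p,u_c)$,
\[
\frac{\partial_u^2G}{G}=\frac1{u(1+u)}-\frac1{u^2}+g^2>0
\]
because $g\ge1/u$, so $J$ increases there. On $[u_c,\infty)$ it increases because
$G$ does. At $u_c$, the left limit of $J/G$ is a weighted mean of
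$\log(c/p)/(c-p)$ and the smaller number $1/c$. So the jump of $J$ at $u_c$ is
upward.
\end{proof}

\begin{lemma}[Properties of the potential]\label{lem:potential}
Let $p\in[D,c]$ and $z\in[\alpha,1]$.
\begin{enumerate}
\item[(a)] We have $0\le\Phi(p,z,b)\le pb$ and $\Phi(p,1,b)=0$. Moreover
$\Phi(c,z,b)=(1-z)\min\{cb,(L-c)(1-b)\}$.
\item[(b)] The map $b\mapsto\Phi(p,z,b)$ is concave on $[0,1]$.
\item[(c)] Suppose $p<c$ and $z<1$, and let $u$ maximise $\psi(p,z,\cdot)$ on
$[0,o]$. Define
\begin{equation}\label{eq:Gamma}
\Gamma(a)=(1-z)o+\partial_p\psi(p,z,u)+za\big(1-G(p,u)/p\big).
\end{equation}
Then $\Gamma(a)\le0$ for $a=o\,\indic\{o>u_p\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Non-negativity follows from $\psi(p,z,0)=0$. If $y(u)\le p$, then
$\psi\le N\le p$. Otherwise put $\beta=1/(1+u)$ and $\xi=x/p\in[1,\xi(\beta)]$.
Lemma~\ref{lem:alpha}(a) gives
\[
N-p=p(\xi-1)/\beta\le\alpha p\,\xi^{1/\beta}\le zG,
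\]
so again $\psi\le p$. Bernoulli's inequality gives $G\ge N$, and hence
$\Phi(p,1,b)=0$. At $p=c$ we have $G=N=\min\{c,(L-c)u\}$, which gives the last
formula.

(b) For $p=c$ use (a). For $p<c$ we have $\partial_u\psi=(1-zJ)\,\partial_uN$,
where $\partial_uN$ is positive and non-increasing and $J$ is non-decreasing. Thus
$\psi$ first rises and then possibly falls, and
\[
\Psi(p,z,o)=\int_0^o(1-zJ)^+\,\partial_uN\,du .
\]
The integrand is non-increasing, so $\Psi$ is concave in $o$. Its perspective
$(b,v)\mapsto b\Psi(p,z,v/b)$ is then jointly concave for $b>0$. Set $v=1-b$, and
extend to $b=0$ by the continuity that (a) provides.

(c) The function $\psi$ strictly increases on $[0,u_p]$. If $o\le u_p$, then
$u=o$, $a=0$ and $\partial_p\psi=-(1-z)o$, so $\Gamma(a)=0$. If $o>u_p$, then
$u\in[u_p,o]$, $a=o$ and $\partial_p\psi=-u+zuG/p$. Hence
\[
\Gamma(a)=(o-u)(1-zG/p).
\]
This vanishes if $u=o$. If $u<o$, the right derivative of $\psi$ at $u$ is
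non-positive, so $1\le zJ\le zG/p$ by Lemma~\ref{lem:slope}.
\end{proof}

\subsection{The randomised guarantee}

\begin{theorem}[Patient myopic rule]\label{thm:rand}
Under Assumption~\ref{ass:costs}, the patient myopic rule is $\rho$-competitive
for every $T$.
\end{theorem}
\begin{proof}
(i) \emph{Averaging over the seed.} Given the belief path, the rule escalates at
$t<T$ with probability $\rho(z_{t+1}-z_t)$ and continues past $t$ with probability
$\rho(1-z_{t+1})$. Put
\[
w_t=p_tB_t(z_{t+1}-z_t)+\kappa(1-B_t)(1-z_{t+1}),\qquad
X_t=\sum_{j<t}w_j+\Phi(p_t,z_t,B_t).
\]
By \eqref{eq:wasteB} and Lemma~\ref{lem:potential}(a), the waste of the rule is
$\rho\,\E X_T$.

(ii) \emph{One step.} We claim that
\begin{equation}\label{eq:step}
w_t\le\kappa(1-B_t),\qquad
w_t+\Phi(p_{t+1},z_{t+1},B_t)\le\Phi(p_t,z_t,B_t).
\end{equation}
If $z_t=1$ or $B_t=0$, then $w_t$ and both potentials vanish. Otherwise let
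$o=O_t$ and $a(p)=o\,\indic\{o>u_p\}$. Solve $z'(p)=z(p)a(p)/p$ from $z(p_t)=z_t$,
up to the first $\bar p$ at which $z(\bar p)=1$ or $\bar p=p_{t+1}$. By
\eqref{eq:update}, $z(\bar p)=z_{t+1}$. The function $z$ is non-decreasing, and
the second term of $w_t$ vanishes if $\bar p<p_{t+1}$. Therefore
\begin{equation}\label{eq:wint}
w_t\le B_t\int_{p_t}^{\bar p}\big[za+(1-z)o\big]\,dp .
\end{equation}
Since $a\le o$, this proves the first claim.

The function $P(p)=\Psi(p,z(p),o)$ is a maximum of uniformly Lipschitz functions,
so it is Lipschitz. Take an interior $p$ at which $P$ and $z$ are differentiable,
and let $u$ be a maximiser there. The non-negative function
$v\mapsto P(v)-\psi(v,z(v),u)$ vanishes at $v=p$, so
$P'(p)=\partial_p\psi-zaG/p$. Also $B_tP(\bar p)=\Phi(p_{t+1},z_{t+1},B_t)$, both
sides being zero if $\bar p<p_{t+1}$. Adding $B_t\int P'$ to \eqref{eq:wint} gives
\begin{equation}\label{eq:drift}
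w_t+\Phi(p_{t+1},z_{t+1},B_t)-\Phi(p_t,z_t,B_t)
\le B_t\int_{p_t}^{\bar p}\Gamma\big(a(p)\big)\,dp .
\end{equation}
The second claim now follows from Lemma~\ref{lem:potential}(c).

(iii) \emph{Comparison.} The counter $z_{t+1}$ is $\F_t$-measurable. Jensen's
inequality, Lemma~\ref{lem:potential}(b) and \eqref{eq:step} therefore show that
$(X_t)$ is a super-martingale. Let $\nu$ be any policy, with stopping time
$\sigma$. Then
\[
\E X_T\le\E X_\sigma
\le\E\Big[\kappa\sum_{t<\sigma}(1-B_t)+\Phi(p_\sigma,z_\sigma,B_\sigma)\Big].
\]
By Lemma~\ref{lem:potential}(a), the last term is at most $p_\sigma B_\sigma$ when
$\nu$ escalates and at most $(L-c)(1-B_T)$ when $\nu$ answers. Hence
$\E X_T\le W(\nu)$ by \eqref{eq:wasteB}.
\end{proof}

\subsection{The deterministic guarantee}

The deadline rule ignores late bad news until the horizon. The next lemma bounds
the probability that a failing generation gets past the deadline. On $\{Y=1\}$ all
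$O_t$ are almost surely finite, and we read $0\cdot\infty$ as $0$.

\begin{lemma}[Time-average inequality]\label{lem:avg}
For $s\in(0,K]$ and $\theta>0$,
\[
s\,\Prob\big(Y=0,\;A(s)<\theta s\big)\le\E\big[YA(s)\,\indic\{A(s)<\theta s\}\big].
\]
\end{lemma}
\begin{proof}
Let $\phi(v,b)=v(1-b)-bA(v)$ if $A(v)<\theta v$, and $\phi(v,b)=0$ otherwise. We
first show that $v\mapsto\phi(v,B_t)$ is non-increasing on
$[\kappa t,\kappa(t+1)]$.

If $A(\kappa t)=\infty$, it is zero. If $B_t=0$, it is non-negative at the left
endpoint and zero afterwards. Otherwise $v(1-B_t)-B_tA(v)$ equals a constant $d$
on the interval, and $A(v)/v=O_t-d/(B_tv)$. If $d>0$, this average increases, so
$\phi$ can only change from $d$ to $0$. If $d<0$, it decreases, so $\phi$ can only
change from $0$ to $d$. If $d=0$, then $\phi=0$.

For $t\ge1$, the map $\phi(\kappa t,\cdot)$ is affine with bounded
$\F_{t-1}$-measurable coefficients. Hence
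$\E\phi(\kappa t,B_t)=\E\phi(\kappa t,B_{t-1})$. Starting from $\phi(0,B_0)=0$, we
obtain $\E\phi(s,B_t)\le0$ for the $t$ with $\kappa t<s\le\kappa(t+1)$. Since
$A(s)$ is $\F_t$-measurable, $\E\phi(s,Y)=\E\phi(s,B_t)\le0$, which is the claim.
\end{proof}

\begin{theorem}[Deadline rule]\label{thm:det}
Under Assumption~\ref{ass:costs}, the deadline rule is $(1+r)$-competitive for
every $T$.
\end{theorem}
\begin{proof}
For any event $E\in\F_t$,
\begin{equation}\label{eq:change}
\E[YO_t\indic_E]=\Prob(Y=0,\;B_t>0,\;E)\le\Prob(Y=0,\;E).
\end{equation}
Apply this to the first and third terms of \eqref{eq:wasteY}, and use
$p_\tau\ge D$ in the second. This gives
\[
W^\star\ge\mu:=\E\big[Y\min\{D,\;A(K)+(L-c)O_T\}\big].
\]

Let $\Lambda=\{A(s^\star)\ge D\}$ and $\eta=\min\{s^\star,\inf\{v:A(v)\ge D\}\}$.
For $t=\lfloor v/\kappa\rfloor$, the event $\{v<\eta\}$ belongs to $\F_t$ and
implies $B_t>0$. Integrating the equality in \eqref{eq:change} over $v$ gives
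\[
\mu_0:=\E[(1-Y)\eta]=\E[YA(\eta)]=\E\big[Y\min\{D,A(s^\star)\}\big]\le\mu .
\]
On $\Lambda$ the rule escalates at a time $\tau$ with $\kappa\tau\le\eta$, so its
realised waste is at most $(1-Y)\eta+rDY$. Off $\Lambda$ it reaches the horizon,
and $\eta=s^\star$.

\emph{Case $r=\sqrt{L/D}$.} In conditional expectation, the final action is no
worse than answering. The total waste of answering is
$(1-Y)(L-D)=(1-Y)(1+r)s^\star$. The waste of the rule is therefore at most
\[
\mu_0+rD\,\Prob(Y=1,\Lambda)+rs^\star\,\Prob(Y=0,\Lambda^c).
\]
By Lemma~\ref{lem:avg} with $s=s^\star$ and $\theta=D/s^\star$, the last two terms
sum to at most $r\mu_0$.

\emph{Case $r=c/D$.} Now $s^\star=K$. The final action contributes the conditional
expectation of $Y\min\{c,(L-c)O_T\}$ given $\F_T$. The waste is therefore at most
\[
\mu_0+\E\big[Y\big(c\,\indic_\Lambda+\min\{c,(L-c)O_T\}\indic_{\Lambda^c}\big)\big]
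\le\mu_0+r\mu .
\]
In both cases the waste is at most $(1+r)\mu\le(1+r)W^\star$.
\end{proof}

\subsection{Both ratios are optimal}

Fix $b\in(0,1)$, and write $o=(1-b)/b$ and $n=1/b=1+o$. For
$j\in\{1,\dots,T,\infty\}$, let $\M_j$ be the model with $B_t=b$ for $t<j$ and
$B_t=Y$ for $t\ge j$. Escalating at once shows that $W^\star\le bD$ in every
$\M_j$. Waiting for the outcome shows that $W^\star\le b\,o\kappa j$ when
$j\le T$. A posterior-only rule cannot distinguish $\M_j$ from $\M_\infty$ before
time $j$.

\begin{theorem}[Exact competitive ratios]\label{thm:lower}
Fix $K,c,L$ satisfying Assumption~\ref{ass:costs}, and let $T\to\infty$ with
$\kappa=K/T$. The best competitive ratio of a posterior-only rule converges to
$\rho$. The best ratio of a deterministic posterior-only rule converges to
$1+\min\{c/D,\sqrt{L/D}\}$.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:rand} and~\ref{thm:det} give the upper bounds. For each lower
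bound we fix $b$, take $T$ so large that $n\kappa<D$, and consider an
$R$-competitive rule.

\emph{Randomised rules.} Let $b$ attain the maximum in \eqref{eq:alpha}. Let $S_t$
be the probability of continuing past $t$ on the constant belief path, with
$S_{-1}=1$. Define
\[
V_j=\sum_{t<j}\big[p_t(S_{t-1}-S_t)+\kappa oS_t\big],\qquad Q_j=V_j+p_jS_{j-1}.
\]
Then $Q_0=D$ and $Q_{j+1}-Q_j=n\kappa S_j$. The waste incurred before time $j$ is
$bV_j$, so $\M_j$ gives $V_j\le Ro(p_j-D)$.

Let $m\le T$ be the largest index with $p_m\le D\xi(b)$. In $\M_\infty$, every
course of action from time $m$ onward wastes at least $bp_m$ more. Indeed, a later
escalation has price at least $p_m$, and answering wastes $(1-b)(L-p_m)\ge bp_m$.
Hence $Q_m\le RD$.

Put $Z_j=R\big(D+n(p_j-D)\big)-Q_j$. Then $Z_0=(R-1)D$ and $Z_m\ge Rn(p_m-D)$. The
bound on $V_{j+1}$ gives
\[
Z_{j+1}\ge p_{j+1}(R-S_j)=\frac{p_{j+1}}{n\kappa}\,(Z_{j+1}-Z_j),
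\]
that is, $Z_j\ge(1-n\kappa/p_{j+1})Z_{j+1}$. Iterating,
\[
1-\frac1R\;\ge\;n\Big(\frac{p_m}D-1\Big)\prod_{j=1}^m\Big(1-\frac{n\kappa}{p_j}\Big)
\;\xrightarrow[T\to\infty]{}\;n\big(\xi(b)-1\big)\xi(b)^{-n}=\alpha .
\]

\emph{Deterministic rules.} Take $o=1/(r-1)$, so that $os^\star=D$ and
$ns^\star=rD$. If the rule reaches $T$ on the constant path, its waste in
$\M_\infty$ is at least $b\min\{oK+c,\;o(L-D)\}$. This is at least $(1+r)bD$,
because $K\ge s^\star$, $c\ge rD$ and $L\ge r^2D$.

Otherwise it escalates at some $t<T$ and wastes $b(D+ns)$, where $s=\kappa t$. If
$s\ge s^\star$, then $\M_\infty$ gives $R\ge1+r$. If $s<s^\star$, then $\M_{t+1}$
gives
\[
R\ge\frac{D+ns}{o(s+\kappa)}\ge\frac{(1+r)D}{D+o\kappa},
\]
since the middle expression decreases in $s$. Let $\kappa\to0$.
\end{proof}

\begin{remark}[Relation to the classical constants]
Lemma~\ref{lem:alpha}(b) and $r>1$ show that the two ratios strictly exceed
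$e/(e-1)$ and $2$. They tend to these values as $K/c\to0$, uniformly in $L$.
\end{remark}

\subsection{Thresholds are not enough}

A \emph{schedule} $(\theta_t)$ escalates at the first $t<T$ with $B_t<\theta_t$,
and acts optimally at $T$. This is the form of policy used in \cite{shaikh}. Let
$H_T=\sum_{j=1}^T1/j$.

\begin{proposition}[Limits of threshold rules]\label{prop:thresholds}
(a) Every fixed schedule has competitive ratio at least $\sqrt{H_T}$. Some
schedule has ratio at most $1+(c/D)\sqrt{H_T}$.

(b) For each $T\ge2$ there is a single signal model in which every constant
threshold has waste at least $\sqrt T\,\frac{\min\{D,K\}}{K+c}\,W^\star$.
\end{proposition}
\begin{proof}
(a) Write the trigger as $O_t>\omega_t$, and suppose that the ratio is $R<\infty$.
For any $o>\omega_t$, the schedule wastes at least $bD$ in $\M_{t+1}$. Hence
$\omega_t\ge o_t:=D/(R\kappa(t+1))$. Put $b_t=1/(1+o_t)$. Let the belief start at
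$b_0$ and move from $b_t$ to $b_{t+1}$ with probability $b_t/b_{t+1}$, and
otherwise to $0$. The schedule continues while $B_t=b_t$, an event of probability
$b_0/b_t$. Its rent is thus at least $b_0\kappa\sum_{t<T}o_t=b_0DH_T/R$. Since
$W^\star\le b_0D$, we get $R^2\ge H_T$.

For the upper bound, take $\lambda=\sqrt{H_T}$ and
$\omega_t=D/(\lambda\kappa(t+1))$. Let $\tau$ be the stopping time of the schedule
and $\sigma$ that of a competitor. Before $\sigma$, the schedule pays no more rent
than the competitor. On $\{\tau<\sigma\}$ we have
$p_\tau B_\tau\le(c\lambda/D)\,\kappa(\tau+1)(1-B_\tau)$. The expected
contribution of this event is therefore at most $(c\lambda/D)\,\E[\kappa\sigma(1-Y)]$.

Now suppose $\sigma\le\tau$. If the competitor answers, the final action of the
schedule is no worse. If the competitor escalates, the schedule subsequently pays
at most $\sum_{\sigma\le t<T}\kappa\omega_tB_t+cB_\tau$. Given $\F_\sigma$, this
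has mean at most $(D\lambda+c)B_\sigma\le(\lambda+c/D)p_\sigma B_\sigma$. The
ratio is thus at most $\max\{1+c\lambda/D,\;\lambda+c/D\}=1+c\lambda/D$.

(b) Start from $b=1/(1+\sqrt T)$. With probability $1-T^{-1/2}$, independently of
$Y$, the first step reveals $Y$. Otherwise nothing is ever revealed. Taking one
step and then escalating unless $B_1=1$ wastes at most $b(K+c)/\sqrt T$. A
threshold above $b$ wastes $bD$. Any other threshold runs to the horizon when
nothing is revealed, and wastes at least $T^{-1/2}(1-b)K=bK$.
\end{proof}

\subsection{Estimated posteriors}\label{sec:calib}

Suppose now that the rule is given $\F_t$-measurable forecasts $\hat B_t$. If
$\E[Y\mid\hat B_0,\dots,\hat B_t]=\hat B_t$ for all $t$, the preceding theorems
apply to the filtration that the forecasts generate. The next result needs no such
condition, and its benchmark still observes all of $\F_t$.

Let $\ell_t=\bar p-p_t\in[0,\kappa]$, where $\bar p$ is defined as in the proof of
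Theorem~\ref{thm:rand} but with $\hat B_t$ driving the counter. Set $\ell_t=0$ if
$z_t=1$.

\begin{theorem}[Miscalibration over a whole generation]\label{thm:robust}
Suppose $\hat B_t>0$ for $t<T$, and let $\Delta_t=|B_t-\hat B_t|/\hat B_t$. The
patient myopic rule run on $(\hat B_t)$ has waste at most
\[
\rho W^\star+\rho\Big(1+\frac cD\Big)\E\sum_{t<T}\ell_t\Delta_t
+L\,\E|B_T-\hat B_T| .
\]
\end{theorem}
\begin{proof}
The two final actions differ in cost by $L|B_T-(1-c/L)|$, which is at most
$L|B_T-\hat B_T|$ when the wrong one is chosen. It remains to bound $\E X_T$,
where $w_t$ and $X_t$ use the true beliefs and the new counter.

We show that the two inequalities in \eqref{eq:step} hold with additive errors
$\ell_t\Delta_t$ and $(1+c/D)\ell_t\Delta_t$ respectively. Step (iii) of the proof
of Theorem~\ref{thm:rand} uses the first only for $t<\sigma$ and the second only
for $t\ge\sigma$, so the theorem will follow.

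The case $z_t=1$ is trivial. If $B_t=0$, the potentials vanish and
$w_t=\kappa(1-z_{t+1})\le\ell_t=\ell_t\Delta_t$. Otherwise let $o$ and $\hat o$ be
the true and forecast odds, so that $B_t|o-\hat o|=\Delta_t$. Inequalities
\eqref{eq:wint} and \eqref{eq:drift} hold with
$\hat a=\hat o\,\indic\{\hat o>u_p\}$ in place of $a$. Since
$\hat a\le o+|o-\hat o|$, the first error bound follows. For the second,
Lemma~\ref{lem:potential}(c) gives
\[
\Gamma(\hat a)\le\Gamma(\hat a)-\Gamma(a)=z(a-\hat a)(G/p-1),
\]
with $G$ evaluated at the maximiser $u$. It suffices to bound the right side by
$(1+c/D)|o-\hat o|$.

If $o\le u_p$, then $a=0$ and $G/p=o/u_p$. The right side is zero unless
$\hat o>u_p$, and in that case it is at most $\hat o(1-o/u_p)\le\hat o-o$.

If $o>u_p$, then $a=o$, $u\in[u_p,o]$ and $G\ge p$. We have $zG\le c$. This is
clear if $u=u_p$; otherwise the left derivative of $\psi$ at $u$ is non-negative,
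so $zG/c\le zJ(u-)\le1$. Also, $\psi(p,z,u)\ge\psi(p,z,u_p)$ gives
$z(G-p)\le N-p\le(L-p)(o-u_p)$. Thus
\[
0\le z(G/p-1)\le\min\{c/D,\;(o-u_p)/u_p\}.
\]
If $\hat o>u_p$, the first bound suffices. If $\hat o\le u_p$, write
$a-\hat a=(o-u_p)+u_p$. Apply the first bound to the first summand and the second
bound to the second. The total is at most $(1+c/D)(o-u_p)\le(1+c/D)(o-\hat o)$.
\end{proof}

The excess Brier score at step $t$ is
$\varepsilon_t=\E(Y-\hat B_t)^2-\E(Y-B_t)^2=\E(B_t-\hat B_t)^2$.

\begin{corollary}[A cube-root bound]\label{cor:brier}
Let $L>c$, and let the forecasts take any values in $[0,1]$. Suppose that
$T^{-1}\sum_{t<T}\varepsilon_t\le\varepsilon$ for some $\varepsilon\in(0,1]$. Put
$M=c+KL/(L-c)$ and $\delta=(K\varepsilon/M)^{1/3}$. Run the patient myopic rule on
$\tilde B_t=\max\{\hat B_t,\delta\}$ for $t<T$, and on $\hat B_T$ at the horizon.
Its waste is at most
\[
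\rho W^\star+2\rho\,(1+c/D)\,(M^2K\varepsilon)^{1/3}+L\sqrt{\varepsilon_T}.
\]
\end{corollary}
\begin{proof}
Let $\tilde a(p)=pz'(p)/z(p)$ be the rate that drives the counter. Then
$1/\tilde B_t\le1+u_c+\tilde a(p)$ throughout step $t$. Over the whole run,
$\int\tilde a\,dp\le c\log(1/\alpha)\le c$. Hence $\sum_t\ell_t/\tilde B_t\le M$
on every path. Since $|B_t-\tilde B_t|\le\delta+|B_t-\hat B_t|$, the
Cauchy--Schwarz inequality gives
\[
\E\sum_{t<T}\ell_t\frac{|B_t-\tilde B_t|}{\tilde B_t}
\le\delta M+\sqrt{K\varepsilon}\,\sqrt{M/\delta}=2(M^2K\varepsilon)^{1/3}.
\]
Apply Theorem~\ref{thm:robust}, and use $\E|B_T-\hat B_T|\le\sqrt{\varepsilon_T}$.
\end{proof}

For a single decision, \cite{shaikh} bounds regret by the square root of the
excess Brier score. Over a whole generation, the cube root of its time average
cannot be improved, even if a larger competitive ratio is allowed.

\begin{proposition}[The exponent $1/3$ is optimal]\label{prop:cube}
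Let $R\ge1$, $1\le j\le T$ and $s=\kappa j$, and suppose $b:=2(R+1)s/D<1$. For
every rule that sees only the forecasts, there are a signal model and forecasts
with $\varepsilon_T=0$ and
\[
\frac1T\sum_{t<T}\varepsilon_t\le\frac{4(R+1)^2}{KD^2}\,s^3
\]
on which its waste is at least $RW^\star+s/2$.
\end{proposition}
\begin{proof}
Let $\zeta$ be the probability that the rule escalates before time $j$ when all
forecasts are zero. If $\zeta\le1/2$, take $Y=0$ surely, with exact forecasts.
Then $W^\star=0$ and the waste is at least $s/2$. If $\zeta>1/2$, take $\M_j$ with
forecasts equal to $0$ before time $j$ and to $Y$ from then on. The average excess
Brier score is $b^2s/K$. We have $W^\star\le s$, while the waste is at least
$bD/2=(R+1)s$.
\end{proof}

\section{Algorithm}

Algorithm~\ref{alg:patient} implements the randomised rule with $O(1)$ work per
step. The only offline computation is the one-dimensional maximisation in
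\eqref{eq:alpha}, and Lemma~\ref{lem:alpha}(b) often solves it in closed form. The
posterior may come from any success predictor.

\begin{algorithm}[ht]
\caption{Patient myopic self-escalation}\label{alg:patient}
\begin{algorithmic}[1]
\Require costs $(\kappa,c,L)$; horizon $T$; constant $\alpha$; a success predictor
\State $z_0\gets\alpha$; draw $U\sim\mathrm{Uniform}(\alpha,1)$
\For{$t=0$ to $T-1$}
  \State read $B_t$ and compute $z_{t+1}$ by \eqref{eq:update}
  \If{$z_{t+1}\ge U$} \Return \textsc{escalate} \EndIf
  \State run one junior step
\EndFor
\State \Return \textsc{escalate} if $L(1-B_T)>c$, otherwise \textsc{answer}
\end{algorithmic}
\end{algorithm}

\section{Worked Example}

The simulation in \cite{shaikh} uses $L=1$, $\kappa=0.002$, $T=40$, $\gamma=0.15$
and $q=0.9$. Thus $c=0.25$, $K=0.08$ and $D=0.17$. Since
$\log(c/D)\approx0.386\le0.75$, Lemma~\ref{lem:alpha}(b) gives
$\alpha\approx0.449$ and $\rho\approx1.815$. The deterministic ratio is
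$1+c/D\approx2.471$.

With the prior $0.6$ used there, the unavoidable cost is $\mathcal C_0=0.148$. The
reported compute and accuracy imply total costs of about $0.151$ for the optimal
schedule and $0.195$ for the myopic rule. Up to the rounding and sampling error of
those figures, Theorem~\ref{thm:rand} bounds the cost of the patient myopic rule
by about $0.154$. We obtain this number from the theorem and have run no new
simulation.

\section{Limitations}

\paragraph{Scope of optimality.} The upper bounds hold for every horizon, and the
lower bounds match them as $T\to\infty$. The hard instances are non-stationary. A
smaller ratio may be possible for short horizons, or if the signals are promised
to be conditionally i.i.d.\ with an unknown law.

\paragraph{Modelling assumptions.} We retain the fixed generation length and
constant senior reliability of \cite{shaikh}. We have not tested the rules on
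language models. Where the dynamics can be estimated well, a fitted dynamic
program may do better.

\section{Conclusion}

The competence posterior alone is enough to escalate within a constant factor of
the optimal waste, however the signals evolve. The best factor is $\rho$ with
randomisation and $1+\min\{c/D,\sqrt{L/D}\}$ without it. Both are attained by
accumulating the odds of failure over the generation, whereas no fixed threshold
schedule has a ratio bounded in the horizon.

\end{document}
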